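# Stability of NTK-DFL: A Depth Dichotomy and a Sample Threshold for the Traced Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

NTK-DFL is a decentralized federated learning method in which each client pools its neighbors' Jacobians and evolves its weights with a neural tangent kernel (NTK). For a model with $C$ outputs, the method traces the NTK over the outputs but moves the weights with the untraced Jacobians. We ask when this combination is stable over long evolution horizons. For two-layer networks it is stable at all weights and on all data. A random ReLU network with three or more layers, in contrast, has $4C$ inputs on which one round can multiply the linearized loss by about $(C-1)^2$, while the loss predicted by the client tends to zero. On random data we locate the transition up to logarithmic factors. It occurs when the pooled sample size and the horizon both reach the number of *first-layer* weights, even if all later layers are infinitely wide. The same sample threshold decides whether the traced kernel approximates the full NTK spectrally. Averaging with neighbors does not remove the instability. A scalar rescaling restores convergence for every linearized model that can fit its labels.

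## 1. Introduction

In federated learning, clients fit a shared model while their data stay local (McMahan et al., 2017). Decentralized federated learning (DFL) replaces the server with a communication graph. To cope with heterogeneous data, Yue et al. (2022) let clients send Jacobians, from which a server builds an NTK and computes many optimization steps in closed form. NTK-DFL (Thompson et al., 2025) performs this computation in every neighborhood of the graph. Its authors attribute its speed to a long evolution horizon. They test it on a two-layer network and suggest deeper architectures as a next step.

With $N$ samples and $C$ outputs, the NTK has size $NC\times NC$. Both methods keep only its $N\times N$ trace over the outputs. The resulting update is therefore not gradient descent, even for a model that is exactly linear in its weights. Over a long horizon the traced kernel is effectively inverted, so a small entrywise error offers little protection. This raises our question: *for which networks, and for how much pooled data, is traced-kernel evolution stable?*

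We give three answers.

1. **Depth separates the worst cases.** Two-layer networks are stable at every horizon. Three layers already allow the largest possible overshoot, a factor of $C$, on $4C$ inputs.
2. **The first layer sets the threshold on random data.** For input dimension $d$ and first-layer width $n$, a deep ReLU network with wide later layers is stable well below $nd/\log^4(nd)$ samples. For $C\ge3$ and a long horizon, it is unstable above a constant multiple of $nd$.
3. **Averaging does not repair the overshoot, but rescaling does.** The instability persists on any fixed connected graph. A Polyak-type rescaling gives linear convergence for linearized models that can fit their labels, with no larger kernel.

## 2. Related Work

**NTK-Based Federated Learning** Yue et al. (2022) analyze a two-layer network with one output, where the trace changes nothing. Thompson et al. (2025) analyze gradient steps with a frozen Jacobian, over a horizon bounded by the inverse smoothness constant. Xia (2025) adds momentum and distillation and states the update with the full kernel. None of these analyses covers the effect of the trace over long horizons.

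**Approximating the NTK** At infinite width, the NTK is a scalar kernel times the identity on the outputs (Jacot et al., 2018). Mohamadi et al. (2023) justify a scalar surrogate at finite width $n$, with relative error $O(n^{-1/2})$ in Frobenius norm and in the largest eigenvalue. They report agreement of the smallest eigenvalues without a proof. Fan and Wang (2020) compute limiting spectra when the sample size is proportional to the width. Montanari and Zhong (2022) prove relative spectral concentration up to $nd/\operatorname{polylog}(nd)$ samples, for two layers and one output.

We reach that sample size for any fixed depth $D\ge3$ and several outputs, with wide later layers. We also show that the approximation fails beyond it, although the network remains overparameterized. Our proof borrows the idea that high-degree terms act as a ridge (Montanari and Zhong, 2022; see also Nguyen et al., 2021).

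**Partial Traces** The rank inequality in Lemma A.1 is known. It is the reduction criterion for entanglement (Horodecki and Horodecki, 1999) in the form given by Terhal and Horodecki (2000). It also appears in the analysis of Shampoo (Gupta et al., 2018). In that language, a two-layer NTK never entangles samples with outputs, whereas a deeper one can.

## 3. Setting: Traced-Kernel Weight Evolution

### 3.1 Problem Statement

There are $M$ clients and a model $f(x;w)\in\mathbb R^C$ with $w\in\mathbb R^P$. In each round, client $i$ forms $\bar w_i=\sum_j\mu_{ij}w_j$ over its closed neighborhood, with $\mu_{ij}$ proportional to the size of client $j$'s dataset. It then collects, at $\bar w_i$, the Jacobians $J_m\in\mathbb R^{C\times P}$ and residuals of the $N$ samples in that neighborhood. We use the squared loss, as in the closed-form update of Thompson et al.

**Notation** We drop the client index when possible. Stack the Jacobians into $J\in\mathbb R^{NC\times P}$ and the residuals $f(x_m;\bar w)-y_m$ into $r\in\mathbb R^{NC}$. Put
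$$\Theta=JJ^\top,\qquad K_{mm'}=\langle J_m,J_{m'}\rangle_F,\qquad H=K/C .$$
Thus $\Theta$ is the full NTK and $H$ is the kernel of NTK-DFL. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. An *interpolant* is a weight vector that fits all clients' labels.

### 3.2 The Step Matrix

**Weight Evolution** For learning rate $\eta$ and $t$ steps, let $\tau=\eta/(NC)$. Equations (4)–(5) of Thompson et al. predict the residual $(e^{-\tau tK}\otimes I_C)r$ and return
$$w^+=\bar w-J^\top(\varphi(K)\otimes I_C)\,r,\qquad \varphi(k)=\tau\sum_{u=0}^{t-1}e^{-\tau uk}.\tag{1}$$
The client chooses $t$ from a grid by predicted loss. That loss is nonincreasing in $t$, so we fix $t$ at the largest grid value. We call $\eta t$ the *horizon*.

**Error Dynamics** Define the positive semidefinite *step matrix*
$$G=J^\top(\varphi(K)\otimes I_C)J .$$
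If $f$ is affine in $w$ and $w^*$ is an interpolant, the errors $e_i=w_i-w^*$ obey
$$e_i^+=(I-G_i)\sum_j\mu_{ij}e_j .\tag{2}$$
For a $C^2$ model, (2) is the derivative of one round at consensus on $w^*$, with a quadratic remainder, because the residuals vanish there.

As a minimal example, take $f(x;w)=wx$ with scalar $w$, and let the inputs be the $C$ standard basis vectors. Then $K=I$, and $G\approx C$ for small $\tau$ and large $\tau t$. The client predicts a zero residual, but the true residual is multiplied by about $1-C$.

## 4. Theoretical Analysis

We state the results here and prove them in Appendix A.

**Definition 4.1** (Stability). An evolution step is *stable* if $\|G\|<2$ and *unstable* if $\|G\|>2$.

**Assumption 4.2** (Random deep network). The model has depth $D\ge3$ and the form
$$h^0=x\in\mathbb R^d,\qquad h^\ell=\sqrt{2/n_\ell}\,\sigma(W_\ell h^{\ell-1}),\qquad f=W_Dh^{D-1},$$
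where $\sigma$ is the ReLU and all weights are independent standard Gaussians. We write $n=n_1$. The *wide limit* sends $n_2,\dots,n_{D-1}\to\infty$ in this order, with everything else fixed.

**Assumption 4.3** (Random data). The pooled inputs are independent and uniform on the unit sphere, and independent of the weights. The wide limit is taken first. Then $n,d\to\infty$ with $\max(N,n,d)\le\min(n,d)^a$. The numbers $C\ge3$, $D$ and $a$ are fixed, and implicit constants may depend on them. Finally, $\eta\le1/(3D)$.

**Theorem 4.4** (Two layers). *Let $f(x;w)=W_2\,\sigma(W_1x+b_1)+b_2$, with any coordinatewise activation, width, weights and data for which the Jacobians exist. Suppose $\eta\max_m|J_m|^2<C$. Then every evolution step is stable, for every $t$. Moreover, on every sequence of connected graphs:*

1. *If the linearized model has an interpolant, NTK-DFL on that model converges linearly to a common interpolant from any initialization.*
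2. *Suppose the weights are an interpolant $w^*$, the network outputs are $C^2$ near $w^*$, and the Jacobian of all samples has full row rank at $w^*$. Then NTK-DFL on the network itself converges linearly to a common interpolant whenever all clients start close enough to $w^*$.*

**Theorem 4.5** (Three or more layers). *Let Assumption 4.2 hold with $C<n<d$. The following event has probability at least $1-2^{C-n_2}$ if $D=3$, and probability tending to one in the wide limit for every $D\ge3$. There are $4C$ inputs and a unit vector $v$ such that every pooled dataset containing them satisfies*
$$C\le\lim_{t\to\infty}v^\top Gv\le\lim_{t\to\infty}\|G\|\le C(1+\tau\|K\|).\tag{3}$$
*On this event, (3) also holds almost surely for all large $N$ if the inputs are drawn independently from a positive density on $\mathbb R^d$.*

The upper bound in (3) holds for every model, so three layers already attain the worst case. An error along the top eigenvector of $G$ has its linearized loss multiplied by $(\|G\|-1)^2$. For ten classes and small $\eta$, this is about 81.

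**Theorem 4.6** (Threshold). *Let Assumptions 4.2 and 4.3 hold. Put $N_*=\min(N,\eta t)$ and $L=\log(nd)$.*

1. *If $N_*=o(nd/L^4)$, then $\|G\|\le4/C+o_P(1)$. The step is stable with probability tending to one.*
2. *For each fixed first-layer weight $p$, we have $G_{pp}\ge C-O_P(nd/N_*)$. The step is unstable with probability arbitrarily close to one once $N_*$ exceeds a large enough constant times $nd$.*
3. *Let $\widehat\Theta=(H\otimes I_C)^{-1/2}\,\Theta\,(H\otimes I_C)^{-1/2}$. If $N=o(nd/L^4)$, then*
$$\|\widehat\Theta-I\|=O_P\Big(L^2\sqrt{\tfrac{N+d}{nd}}\Big).$$
*If $N/(nd)\to\infty$, then $\|\widehat\Theta\|\to C^2$ in probability, which is the largest value possible for any model.*

For fixed $n,d,N,\eta,t$, these quantities converge in law in the wide limit (Lemma A.4). The conclusions therefore also hold for finite networks whose later layers are wide enough.

**Corollary 4.7** (Averaging does not help). *Fix $C\ge3$, a connected graph, and the clients' shares of the data. Let the labels be generated by the random network $w^*$ of Assumption 4.2, and let $\eta$ be small enough. Then consensus on $w^*$ is a Lyapunov-unstable fixed point of the nonlinear NTK-DFL iteration in each of these cases:*

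1. *on the event of Theorem 4.5, if every neighborhood contains the $4C$ inputs, no sample lies on a ReLU kink, and $t$ is large;*
2. *with probability tending to one in the setting of Theorem 4.6, if $N_*/(nd)\to\infty$ in every neighborhood and the later layers are finite but wide enough.*

**Proposition 4.8** (Rescaling). *Let $\Delta=J^\top(\varphi(K)\otimes I_C)r$. Replace (1) by*
$$w^+=\bar w-\frac{r^\top(\varphi(K)\otimes I_C)r}{|\Delta|^2}\,\Delta ,$$
*with $w^+=\bar w$ if $\Delta=0$. For every affine model with an interpolant, every $\eta>0$ and $t\ge1$, and every sequence of connected graphs, all clients converge linearly to a common interpolant.*

This step length follows the idea of Polyak (1969). It costs two inner products of vectors that (1) already computes.

The instability in Theorem 4.6 is caused by the trace alone. The full kernel stays bounded below (Lemma A.5), and evolving with it gives a step matrix of norm at most $1+\tau\|\Theta\|$. The required horizon is also a natural one: since $\lambda_{\min}(H)$ is of order one, shrinking every predicted residual already takes $\eta t\gtrsim N$. Adding neighbors raises $N$ and moves a deep network toward the threshold, while the Jacobian batching of Thompson et al. moves it away. None of this contradicts their experiments, which use two layers, or their convergence bound, which assumes a short horizon.

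## 5. Conclusion and Future Work

Tracing the NTK over its outputs preserves stability for two-layer networks. For deep ReLU networks evolved over a long horizon, it does so only until the pooled data outnumber the first-layer weights, up to logarithmic factors.

A factor $\log^4(nd)$ remains between the two sides of the threshold. The threshold is proved for random weights, spherical inputs, the NTK parameterization and wide later layers. We have not located it for equal widths, trained weights or the cross-entropy loss, and we report no experiments.

## References

Fan, Z. and Wang, Z. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

Gupta, V., Koren, T., and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

Horodecki, M. and Horodecki, P. Reduction criterion of separability and limits for a class of distillation protocols. *Physical Review A*, 59, 1999.

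Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Mohamadi, M. A., Bae, W., and Sutherland, D. J. A fast, well-founded approximation to the empirical neural tangent kernel. *ICML*, 2023.

Montanari, A. and Zhong, Y. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Annals of Statistics*, 50, 2022.

Mou, S., Liu, J., and Morse, A. S. A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60, 2015.

Nguyen, Q., Mondelli, M., and Montúfar, G. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

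Polyak, B. T. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9, 1969.

Terhal, B. M. and Horodecki, P. Schmidt number for density matrices. *Physical Review A*, 61, 2000.

Thompson, G., Yue, K., Wong, C.-W., and Dai, H. NTK-DFL: Enhancing decentralized federated learning in heterogeneous settings via neural tangent kernel. *ICML*, 2025. arXiv:2410.01922.

Tropp, J. A. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xia, L. Communication-efficient neural tangent kernels for heterogeneous decentralized federated learning. arXiv:2512.12737, 2025.

Yue, K., Jin, R., Pilgrim, R., Wong, C.-W., Baron, D., and Dai, H. Neural tangent kernel empowered federated learning. *ICML*, 2022.

## Appendix A. Mathematical Analysis

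Lemma A.1 bounds a single step. Lemmas A.2 and A.3 pass from single steps to the graph. Lemmas A.4–A.6 describe the deep kernel. Standard basis vectors are written $\mathbf e_k$.

Put $\nu=1/(\tau t)=NC/(\eta t)$ and $G_\nu=J^\top((K+\nu I)^{-1}\otimes I_C)J$. For a weight $p$, let $A_p\in\mathbb R^{N\times C}$ have entries $\partial f_c(x_m)/\partial w_p$.

**Lemma A.1.** *Let $\varrho=\max_p\operatorname{rank}A_p\le C$. Then*
$$\Theta\preceq\varrho\,K\otimes I_C,\qquad \|G\|\le\varrho(1+\tau\|K\|),\qquad G_\nu\preceq G\preceq2(1+\tau\|K\|)G_\nu .\tag{4}$$
*For every unit $v$ and all $z^1,\dots,z^C\in\mathbb R^N$,*
$$v^\top G_\nu v\ge C-\sum_{c=1}^C\Big(\Big|\sum_mz^c_mJ_m-\mathbf e_cv^\top\Big|^2+\nu|z^c|^2\Big).\tag{5}$$
*If $K$ is invertible, (5) also holds with $\nu=0$.*

**Proof.** [The first inequality follows Terhal and Horodecki (2000).] We have $K=\sum_pA_pA_p^\top$. For $R\in\mathbb R^{N\times C}$, the quadratic form of $\Theta$ at $R$ is
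$$\sum_p(\operatorname{tr}A_p^\top R)^2\le\varrho\sum_p|A_p^\top R|^2=\varrho\operatorname{tr}(R^\top KR).$$
Next, $\varphi(k)=\frac{\tau k}{1-e^{-\tau k}}\cdot\frac{1-e^{-k/\nu}}{k}$, and the first factor lies in $[1,1+\tau k]$. Since $y/(1+y)\le1-e^{-y}\le\min(1,y)$,
$$\frac1{k+\nu}\le\varphi(k)\le(1+\tau k)\min\Big(\frac1k,\frac2{k+\nu}\Big).$$
Together with $\|G\|=\|(\varphi(K)^{1/2}\otimes I)\Theta(\varphi(K)^{1/2}\otimes I)\|$, this proves (4).

For (5), put $b^c_m=\langle J_m,\mathbf e_cv^\top\rangle$. Then
$$v^\top G_\nu v=\sum_c(b^c)^\top(K+\nu I)^{-1}b^c\ge\sum_c\big(2z^c\cdot b^c-(z^c)^\top(K+\nu I)z^c\big).$$
Expanding the squares in (5) gives the same expression. ∎

Let $U$ be the span of the rows of all clients' Jacobians.

**Lemma A.2.** *Suppose each client averages and then applies $e\mapsto e-\Delta_i(e)$, where $\Delta_i$ is determined by its neighborhood. Assume that:*

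- *$\Delta_i$ is continuous and positively homogeneous, takes values in $U$, and depends only on the $U$-component of $e$;*
- *$\Delta_i(e)=0$ if the neighborhood's Jacobians annihilate $e$, and $|e-\Delta_i(e)|<|e|$ otherwise.*

*Then there is $q<1$ such that any $M$ rounds on connected graphs multiply both the largest norm of the $U$-components and the diameter of the $U^\perp$-components by at most $q$.*

**Proof.** [In the spirit of Mou et al. (2015).] The two components evolve separately. The $U^\perp$-components are only averaged. A product of $M$ mixing matrices has positive entries, so it strictly contracts their diameter.

On $U$, the largest norm never increases. Suppose it starts at 1 and some client holds a unit vector $e$ after round $M$. Its local step must have been zero. By strict convexity of the unit ball, its whole closed neighborhood held $e$ one round earlier.

Going backward, connectivity enlarges the set of clients holding $e$ in each round, so all clients hold $e$ after round 1. All their local steps in that round were zero, so every Jacobian annihilates $e$. This is impossible for a unit vector in $U$. Compactness, homogeneity and the finite number of graph sequences give $q<1$. ∎

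**Lemma A.3.** *Fix $C\ge3$ and the mixing matrix of a connected graph. There is $\epsilon>0$, independent of $P$, with the following property. If a unit vector $v$ satisfies $v^\top G_iv\ge C-\epsilon$ and $\|G_i\|\le C+\epsilon$ for all $i$, then (2) has an eigenvalue below $-1$.*

**Proof.** The mixing matrix is reversible, so the mixing operator $\mathbf M$ is self-adjoint in the inner product weighted by its stationary distribution. Split the space into the consensus subspace and its orthogonal complement. Then $\mathbf M=\operatorname{diag}(I,\mathbf M_2)$ with $\lambda_2:=\|\mathbf M_2\|<1$.

The map (2) is $-S\mathbf M$, where $S=\operatorname{diag}(G_i-I)$ is self-adjoint and $\|S\|\le s:=C-1+\epsilon$. The unit vector $u=(v,\dots,v)$ has $\langle u,Su\rangle\ge s-2\epsilon$. Hence $|S_{21}u|^2\le s^2-(s-2\epsilon)^2\le4s\epsilon$.

For $\theta>\lambda_2s$, the Schur complement of $\theta I-S\mathbf M$ is $\theta I-F(\theta)$, where
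$$F(\theta)=S_{11}+S_{12}\mathbf M_2(\theta I-S_{22}\mathbf M_2)^{-1}S_{21}.$$
The Neumann series shows that $F(\theta)$ is self-adjoint and that
$$\langle u,F(\theta)u\rangle\ge s-2\epsilon-\frac{4s\epsilon}{\theta-\lambda_2s}.$$
Fix $\theta_0$ strictly between $\max(1,\lambda_2(C-1))$ and $C-1$. For small $\epsilon$, we have $\lambda_{\max}F(\theta_0)>\theta_0$. Since $F$ is continuous and bounded on $[\theta_0,\infty)$, some $\theta>\theta_0$ satisfies $\lambda_{\max}F(\theta)=\theta$. This $\theta$ is an eigenvalue of $S\mathbf M$. ∎

Now let Assumption 4.2 hold and write $f=g(h^1)$. Let $X$ have rows $x_m$, and put
$$h_m=h^1(x_m),\quad \hat h_m=h_m/|h_m|,\quad \Omega_{mm'}=\hat h_m\cdot\hat h_{m'},\quad s_{mk}=\mathbf 1\{(W_1x_m)_k>0\}.$$
Let $B^c\in\mathbb R^{N\times n}$ have rows $\nabla g_c(h_m)$. The first-layer Jacobian of output $c$ is $\Phi(B^c)$, where
$$\Phi(B)_{m,(k,l)}=\sqrt{2/n}\,B_{mk}s_{mk}x_{ml}.$$

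Let $\psi_j(y)=\langle\Gamma_j,y^{\otimes j}\rangle$ for independent tensors $\Gamma_j$ with independent standard Gaussian entries. For unit vectors with $y\cdot y'=\omega$,
$$\begin{gathered}
\mathbb E\,\psi_j(y)\psi_j(y')=\omega^j,\qquad \mathbb E\,\nabla\psi_j(y)\psi_j(y')=j\omega^{j-1}y',\\
\mathbb E\,\nabla\psi_j(y)\nabla\psi_j(y')^\top=j\omega^{j-1}I+j(j-1)\omega^{j-2}y'y^\top .
\end{gathered}\tag{6}$$

**Lemma A.4.** *There are $\beta_j\ge0$, depending only on $D$ and positive for infinitely many $j$, with $\sum\beta_j=\sum j\beta_j=1$, such that the following holds for fixed nonzero $h_1,\dots,h_N$. In the wide limit, the $B^c$ converge in law to independent copies of the Gaussian matrix $B$ with rows*
$$B_m=\sum_{j\ge0}\sqrt{\beta_j}\,\big(\nabla\psi_j(\hat h_m)-(j-1)\psi_j(\hat h_m)\hat h_m\big)\sim\mathcal N(0,I_n).\tag{7}$$
*The NTK of layers $2,\dots,D$ converges in probability to a deterministic matrix $Q\otimes I_C$, with*
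$$Q_{mm}=(D-1)|h_m|^2,\qquad Q\succeq\Big[|h_m||h_{m'}|\sum_j\beta_j\Omega_{mm'}^j\Big]_{m,m'}.$$

**Proof.** Apply Proposition 1 and Theorem 1 of Jacot et al. (2018) to $g$. Its outputs converge to independent Gaussian fields with covariance $|h||h'|\kappa(\hat h\cdot\hat h')$, where $\kappa$ is the $(D-2)$-fold composition of
$$\kappa_1(\omega)=\big(\sqrt{1-\omega^2}+(\pi-\arccos\omega)\omega\big)/\pi .$$
Its NTK converges to a deterministic $Q\otimes I_C$. Each layer contributes to $Q$ a positive semidefinite matrix with diagonal $|h_m|^2$, and the last layer contributes the covariance just stated.

The Taylor coefficients of $\kappa_1$ are nonnegative, and positive in degree one and in all even degrees. Also $\kappa_1(1)=\kappa_1'(1)=1$. The coefficients $\beta_j$ of $\kappa$ therefore have the stated properties. The limit field can be written $|h|\sum_j\sqrt{\beta_j}\psi_j(\hat h)$. Its mean-square gradient is (7), and (6) gives $\operatorname{Cov}(B_m)=\sum_j\beta_j(jI-(j-1)\hat h_m\hat h_m^\top)=I$.

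It remains to check that the gradients converge. Given one layer, the next layer's preactivations and their $h$-derivatives at the $N$ points are Gaussian and i.i.d. across neurons. Their covariance is the Gram matrix of the previous activations and derivatives, which converges by the law of large numbers. If $z$ is a mean-square differentiable Gaussian field of positive variance, then $\sigma(z)$ has mean-square derivative $\sigma'(z)\nabla z$. Induction over the layers identifies the limit of the gradients with the gradient of the limit. ∎

In the wide limit, the output blocks of the kernel are thus
$$\Theta_{cc'}=\Phi(B^c)\Phi(B^{c'})^\top+\mathbf 1\{c=c'\}\,Q.$$

Let $u_m$ be the projection of $\hat h_m$ orthogonal to the all-ones vector, and let $\delta=\sqrt{L/\min(n,d)}$. Under Assumption 4.3, the following event $\mathcal E$, determined by $(X,W_1)$, has probability tending to one. Uniformly over $m\ne m'$,
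$$|h_m|^2\in[\tfrac12,2],\quad |u_m|^2\ge\tfrac12,\quad u_m\cdot u_{m'}=O(\delta),\quad |\Omega_{mm'}|\le\tfrac12,\quad \|X\|^2=O(1+N/d).$$
Indeed, spherical concentration gives $x_m\cdot x_{m'}=O(\delta)$. Bernstein's inequality over the rows of $W_1$ then gives
$$|h_m|^2=1+O(\delta),\qquad h_m\cdot h_{m'}=1/\pi+O(\delta),\qquad h_m\cdot\mathbf 1/\sqrt n=1/\sqrt\pi+O(\delta).$$
The bound on $\|X\|$ is the standard one for independent sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). In the next two lemmas we condition on $(X,W_1)\in\mathcal E$ and take $n,d$ large.

**Lemma A.5.** *There is a constant $\gamma>0$ such that $Q\succeq\gamma I_N$ and $\operatorname{Cov}(B)\succeq\gamma I_{Nn}$.*

**Proof.** Fix $j>2a+2$ with $\beta_j>0$, so that $N\delta^{j-2}\to0$. By the Schur product theorem, $\Omega^{\circ j}\succeq[(u_m\cdot u_{m'})^j]$. The latter matrix has diagonal at least $2^{-j}$ and off-diagonal absolute row sums $o(1)$. This gives the bound on $Q$.

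Next put $\xi_{mk}=\langle\Gamma_j,\mathbf e_k\otimes u_m^{\otimes(j-1)}\rangle$. Then $\operatorname{Cov}(\xi)=[(u_m\cdot u_{m'})^{j-1}]\otimes I_n\preceq2I$. The covariance of $\xi_{mk}$ with the limit field at $h$ is $\sqrt{\beta_j}|h|^{1-j}(\mathbf e_k\cdot h)(u_m\cdot h)^{j-1}$. Differentiating, with $\zeta=u_m\cdot\hat h_{m'}=u_m\cdot u_{m'}$, gives
$$\operatorname{Cov}(\xi_m,B_{m'})=\sqrt{\beta_j}\,\big(\zeta^{j-1}I+(j-1)\zeta^{j-2}\hat h_{m'}(u_m-\zeta\hat h_{m'})^\top\big).$$
The rank-one term has square zero. For $m=m'$ we have $\zeta\ge1/2$, so the block has an inverse of bounded norm. The other blocks have norm $O(\delta^{j-2})=o(1/N)$. Hence the least singular value of $\operatorname{Cov}(\xi,B)$ is bounded below. Finally, Cauchy–Schwarz gives $|\operatorname{Cov}(\xi,B)y|^2\le2\operatorname{Var}\langle y,B\rangle$ for every $y$. ∎

**Lemma A.6.** *Let $\lambda\ge0$ and $\rho=\|X\|^2/(n(\gamma+\lambda))$. If $\rho L^4\to0$, then for some $\epsilon=O_P(L^2\sqrt\rho)$,*
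$$(1-\epsilon)(H+\lambda I)\otimes I_C\preceq\Theta+\lambda I\preceq(1+\epsilon)(H+\lambda I)\otimes I_C .$$

**Proof.** The columns of $B$ are dependent. We remove a radial part and dominate the rest by a matrix with independent columns.

*Step 1: the radial part.* By (6), the terms $j>q$ of (7) contribute off-diagonal covariance blocks of norm at most $\sum_{j>q}4j^22^{2-j}$. Choose $q=O(L)$ so that this is at most $1/N$. Their diagonal blocks are at most $I$, so their total covariance is at most $2I$.

Write $B=\tilde B+R$, where
$$R_m=-\hat h_m\sum_{j\le q}\sqrt{\beta_j}(j-1)\psi_j(\hat h_m).$$
The Gaussian scalar here has variance at most $q+1$. Schur's inequality $\|A\circ A'\|\le\max_mA_{mm}\|A'\|$, valid for $A\succeq0$, gives
$$\mathbb E\|\Phi(R)\|^2\le\tfrac2n\|X\|^2\,\mathbb E\max_m|R_m|^2\lesssim L^2\|X\|^2/n.\tag{8}$$

*Step 2: domination.* Let $\Lambda=\sum_{1\le j\le q}j\beta_j\Omega^{\circ(j-1)}$, whose diagonal is at most 1. The field $\nabla\psi_j$ is a sum of $j$ fields, one for each tensor slot, and each has covariance $\Omega^{\circ(j-1)}\otimes I_n$. Its covariance is therefore at most $j^2\Omega^{\circ(j-1)}\otimes I_n$. Consequently
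$$\operatorname{Cov}(\tilde B)\preceq(q\Lambda+2I)\otimes I_n.\tag{9}$$
In the other direction, every column of $\tilde B$ has covariance at least $\Lambda$. Indeed, the last term of (6) contributes to column $k$ the positive semidefinite matrix $[j(j-1)\Omega_{mm'}^{j-2}\hat h_{mk}\hat h_{m'k}]$.

Let $F=\frac2n(ss^\top)\circ(XX^\top)$, whose diagonal is at most 2, and set
$$\Sigma=\mathbb E\,\Phi(\tilde B)\Phi(\tilde B)^\top+Q+\lambda I\succeq\Lambda\circ F+(\gamma+\lambda)I.$$
Let $B^*$ have independent columns with law $\mathcal N(0,q\Lambda+2I)$. Put $Y=\Sigma^{-1/2}\Phi(\tilde B)$ and $Z=\Sigma^{-1/2}\Phi(B^*)$. The blocks $Z_1,\dots,Z_n$ of $Z$, one for each neuron, are independent and symmetrically distributed. They satisfy
$$\|\mathbb EZZ^\top\|\le q+4/\gamma\lesssim L,\qquad \mathbb E\max_k\|Z_k\|^2\le2\rho\,\mathbb E\max_{m,k}(B^*_{mk})^2\lesssim\rho L^2.$$

*Step 3: concentration.* We use two inequalities for $N\times N$ matrices (Tropp, 2016). For independent $T_k\succeq0$,
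$$\mathbb E\Big\|\sum T_k\Big\|\lesssim\Big\|\sum\mathbb ET_k\Big\|+\log(2N)\,\mathbb E\max_k\|T_k\|.$$
For fixed $T_k$ and independent uniform signs $\varepsilon_k$,
$$\mathbb E\Big\|\sum\varepsilon_kT_k\Big\|\lesssim\sqrt{\log(2N)}\,\Big(\Big\|\sum T_kT_k^\top\Big\|+\Big\|\sum T_k^\top T_k\Big\|\Big)^{1/2}.$$
The first gives $\mathbb E\|Z\|^2\lesssim L+\rho L^3\lesssim L$. Let primes denote independent copies. Applying the second to $T_k=Z_kZ_k'^\top$ gives
$$\mathbb E\|ZZ'^\top\|\lesssim\sqrt L\;\mathbb E\|Z\|\;\mathbb E\max_k\|Z_k'\|\lesssim L^2\sqrt\rho.$$
By (9), $B^*$ has the law of $\tilde B$ plus an independent centered Gaussian. Jensen's inequality then gives $\mathbb E\|YY'^\top\|\le\mathbb E\|ZZ'^\top\|$. The pair $(Y\pm Y')/\sqrt2$ has the law of $(Y,Y')$, so also
$$\mathbb E\|YY^\top-\mathbb EYY^\top\|\le\mathbb E\|YY^\top-Y'Y'^\top\|\le2\,\mathbb E\|YY'^\top\|\lesssim L^2\sqrt\rho.$$

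These two bounds control the off-diagonal and diagonal output blocks, and they show that $\|Y\|=O_P(1)$. By (8), restoring $R$ changes each normalized block by $O_P(L\sqrt\rho)$. Hence $\Theta+\lambda I$ lies between $(1\pm O_P(L^2\sqrt\rho))\,\Sigma\otimes I_C$. Averaging its diagonal output blocks gives the same comparison between $H+\lambda I$ and $\Sigma$. Combining the two comparisons proves the lemma. ∎

**Proof of Theorem 4.4.** For an output weight or output bias, $A_p$ has at most one nonzero column. For a weight or bias entering hidden neuron $k$, every row of $A_p$ is a multiple of $(W_2\mathbf e_k)^\top$. Thus $\varrho\le1$. Since $\tau\|K\|\le\tau\operatorname{tr}K<1$, (4) gives $\|G\|<2$.

Because $\varphi(K)\succ0$, we have $\ker G=\ker J$. Lemma A.2 therefore applies with $\Delta_i(e)=G_ie$ and proves part 1.

For part 2, the interpolants near $w^*$ form a $C^2$ manifold $\mathcal M$, with tangent space $U^\perp$ at $w^*$. Measure tuples of errors by $\max_i|e_i|$. By Lemma A.2, there is $k$ such that any $k$ rounds of (2) at $w^*$ send each point of the unit ball to within $1/8$ of a consensus on a tangent vector of norm at most 1. There are finitely many graph sequences of length $k$. By continuity, the same holds with $1/4$ at every $w^\circ\in\mathcal M$ near $w^*$.

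Suppose all clients are within $\epsilon$ of such a $w^\circ$. After $k$ nonlinear rounds they have moved by $O(\epsilon)$, and they are within $\epsilon/4+O(\epsilon^2)\le\epsilon/2$ of a single point of $\mathcal M$. The displacements are summable, so the argument can be repeated indefinitely. This gives linear convergence. ∎

**Proof of Theorem 4.5.** For $j\le C$, let $b_j\in\mathbb R^C$ be the derivative of $g$ at $\mathbf e_j$ in direction $\mathbf e_n$. Consider the event that $W_1$ has full row rank, no preactivation of $g$ vanishes at any $\mathbf e_j$ with $j\le C$, and the $b_j$ span $\mathbb R^C$.

For $D=3$, the first two conditions hold almost surely, and
$$b_j=\sqrt{2/n_2}\,W_3\big(\mathbf 1\{W_2\mathbf e_j>0\}\circ W_2\mathbf e_n\big).$$
The indicator vectors are independent and uniform on $\{0,1\}^{n_2}$. A subspace of dimension $j-1$ contains at most $2^{j-1}$ such vectors. They are therefore linearly independent with probability at least $1-2^{C-n_2}$. Entrywise multiplication by $W_2\mathbf e_n$, followed by $W_3$, preserves independence almost surely.

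For general $D$, the limiting preactivations are nondegenerate Gaussians. By (6) and (7), the matrix $[b_1,\dots,b_C]$ converges in law to one with independent rows of law $\mathcal N(0,(1-\beta_1)I+\beta_1\mathbf 1\mathbf 1^\top)$. Since $\beta_1<1$, this matrix is almost surely invertible. The event thus has probability tending to one.

On the event, choose a unit $y\in\ker W_1$. Choose $x^{j,\pm}$ so that $W_1x^{j,\pm}$ equals $1$ in coordinate $j$, equals $\pm\epsilon$ in coordinate $n$, and equals $-1$ elsewhere. For small $\epsilon$, the derivative of $g$ at both inputs equals its derivative at $\mathbf e_j$. Take the $4C$ inputs $x^{j,\pm}$ and $x^{j,\pm}+y$.

Adding $y$ changes no activation, so it changes only the first-layer Jacobian. The two signs differ only in whether neuron $n$ is active. With $v$ the unit first-layer direction $\mathbf e_n\otimes y$, this gives
$$J(x^{j,+}+y)-J(x^{j,+})-J(x^{j,-}+y)+J(x^{j,-})=\sqrt{2/n}\;b_jv^\top.$$
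The span of the Jacobians therefore contains every $\mathbf e_cv^\top$. As $t\to\infty$, $G$ increases and $\nu\to0$. Now (4) and (5) give (3).

For a positive density, these $4C$ Jacobians lie in the support of the law of $J(x)$, by continuity. Choose from that support a basis of its span. Almost surely the samples eventually approximate each basis element closely enough to span the same space, and the argument above applies. ∎

**Proof of Theorem 4.6.** On $\mathcal E$, with probability tending to one, $|B_m^c|^2\le2n$ for all $m,c$. Then $K_{mm}\le4C+2C(D-1)\le3CD$, so
$$\tau\|K\|\le3D\eta\le1.\tag{10}$$

*Part 1.* Apply Lemma A.6 with $\lambda=\nu/C=N/(\eta t)$, for which $\rho\lesssim1/n+N_*/(nd)$. It gives $\Theta\preceq\frac{1+o_P(1)}C(K+\nu I)\otimes I_C$. Hence $\|G_\nu\|\le(1+o_P(1))/C$, and (4) and (10) give the claim.

*Part 2.* Let $p=(k,l)$. On $\mathcal E$, Lemma A.5 lets us write $B^c=\sqrt\gamma\,\Xi^c+\bar B^c$. Here, given $(X,W_1)$, all entries of the $\Xi^c$ are independent standard Gaussians, independent of the $\bar B^c$. In (5) take $v=\mathbf e_p$ and
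$$z^c_m=\alpha\,\Xi^c_{mk}s_{mk}x_{ml},\qquad \alpha=\frac{2d}N\sqrt{\frac n{2\gamma}}.$$
Let $J_m^1$ be the first-layer Jacobian. The term subtracted in (5) for output $c$ is
$$\Big|\sum_mz^c_mJ^1_m-\mathbf e_c\mathbf e_p^\top\Big|^2+(z^c)^\top(CQ+\nu I)z^c.\tag{11}$$

Given $(X,W_1,\bar B)$, the matrices $z^c_mJ_m^1$ are independent across $m$. Their sum has mean $\mathbf e_c(\mathbf e_k\otimes\hat v)^\top$, where
$$\hat v=\frac{2d}N\sum_ms_{mk}x_{ml}x_m .$$
Put $V=\sum_ms_{mk}x_{ml}^2$. Each entry of $B^{c'}$ is standard Gaussian, so $\mathbb E(\Xi^c_{mk}B^{c'}_{mk'})^2\le3$. Averaged over $\bar B$, the variance of the sum is therefore at most $6C\alpha^2V$. The second term of (11) has conditional mean at most $(2CD+\nu)\alpha^2V$.

The symmetry $x\mapsto-x$ gives $\mathbb E[s_{mk}x_mx_m^\top\mid W_1]=I/(2d)$. Hence $\mathbb EV=N/(2d)$ and $\mathbb E|\hat v-\mathbf e_l|^2\le2d/N$. The expectation of (11) on $\mathcal E$ is thus at most
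$$\frac{2d}N+\frac{nd}{\gamma N}(6C+2CD+\nu)=O\Big(\frac{nd}N+\frac{nd}{\eta t}\Big).$$
Markov's inequality, (5) and $G\succeq G_\nu$ prove part 2.

*Part 3.* The first claim is Lemma A.6 with $\lambda=0$. For the second, $K\succeq C\gamma I$ on $\mathcal E$, and $\|\widehat\Theta\|=C\|G_0\|$. The argument for part 2 with $\nu=0$ gives $\|G_0\|\ge C-O_P(nd/N)$. The first inequality of (4) gives $\|\widehat\Theta\|\le C^2$ for every model. ∎

**Proof of Corollary 4.7.** Take $\epsilon$ from Lemma A.3. For small $\eta$, (4) gives $\|G_i\|\le C+\epsilon$ for all $i$, using (10) in the second case. In the first case, Theorem 4.5 supplies one $v$ with $v^\top G_iv\ge C-\epsilon$ for all $i$ once $t$ is large. In the second, take $v=\mathbf e_p$ and apply Theorem 4.6 with a union bound over the $M$ neighborhoods.

No preactivation vanishes at $w^*$, by hypothesis in the first case and with probability tending to one in the second. The round map is therefore smooth near consensus on $w^*$. Its derivative (2) has an eigenvalue of modulus greater than one by Lemma A.3, so the fixed point is Lyapunov-unstable. ∎

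**Proof of Proposition 4.8.** With $e=\bar w-w^*$, we have $r=Je$ and $\Delta=Ge$. The rescaled step is $\frac{e^\top Ge}{|Ge|^2}Ge$. When $Je\ne0$, it gives
$$|e^+|^2=|e|^2-\frac{(e^\top Ge)^2}{|Ge|^2}<|e|^2 .$$
The step is positively homogeneous, lies in $U$, and depends only on the $U$-component of $e$. Its norm is at most that of the projection of $e$ onto the range of $G$, so it is also continuous where $Ge=0$. Lemma A.2 applies and gives linear convergence. ∎
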